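# SIMULTANEOUS PAVING AND UNIVERSALLY STABLE KNOTS FOR ZONAL KERNELS ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a possibly infinite family of real symmetric contractions with zero diagonal has a common paving into a bounded number of blocks, provided that its large entries are sparse and that it satisfies a covering number condition with exponent less than 1. The statement fails for every exponent greater than 1. As an application we obtain, on every sphere $S^q$ with $q\ge2$, a set of $N$ knots at which the matrix of every zonal kernel has smallest eigenvalue at least half the sum of the eigenvalues of the kernel beyond the largest $CN$. Here $C$ is absolute. Apart from these two constants, no $N$ knots do better, even if they are chosen for the kernel.

*Key words and phrases:* Zonal kernels, Kernel matrices, Covering number, Paving, Kadison–Singer problem.

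## 1. INTRODUCTION

The smallest eigenvalue of a kernel matrix governs the stability of kernel interpolation. By a lemma of D. X. Zhou [2], it also yields lower bounds for the covering numbers used in learning theory. B. H. Sheng, J. L. Wang and Z. X. Chen [1] followed this route on the sphere, using one family of knots for all kernels. Their estimate is expressed by the least eigenvalue of the kernel up to a certain degree, so it degenerates when a single one of these eigenvalues is small. Estimates based on the separation of the knots go back to [3]. We ask how stable a set of knots can be if it is chosen before the kernel is known.

Let $q\ge2$, and let $\mu$ be the normalized surface measure on $S^q\subset\mathbb R^{q+1}$. Let $H_l$ be the space of spherical harmonics of degree $l$, let $d_l=\dim H_l$, and let $P_l$ be the generalized Legendre polynomial with $P_l(1)=1$. A *zonal kernel* is a function
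$$K(x,y)=\sum_{l\ge0}\lambda_ld_lP_l(x\cdot y),\qquad \lambda_l\ge0,\qquad \operatorname{tr}K:=\sum_l\lambda_ld_l=K(x,x)<\infty .$$
No monotonicity or decay rate is assumed. Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the nonincreasing rearrangement of the $\lambda_l$, each repeated $d_l$ times. Put
$$\tau_K(n)=\sum_{j>n}\lambda_j^*,\qquad K_X=(K(x,y))_{x,y\in X}.$$
Every set $X$ of $N$ points satisfies $\lambda_{\min}(K_X)\le2\tau_K(\lfloor N/2\rfloor)$. We shall find a single set $X_N$ of $N$ points such that
$$\lambda_{\min}(K_{X_N})\ge\tfrac12\,\tau_K(CN)\qquad\text{for every zonal kernel }K,\tag{1}$$
where $C$ depends on neither $N$ nor $q$.

For one given kernel, such knots can be obtained from the restricted invertibility theorem [4], but they depend on the kernel. The optimal recovery points of [10] also depend on the space. In the related problem of universal discretization, the bounds of [11] lose several logarithms.

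We derive (1) from a paving theorem. Marcus, Spielman and Srivastava [5] solved the Kadison–Singer problem: one Hermitian contraction with zero diagonal can be cut into $r(\varepsilon)$ principal blocks of norm at most $\varepsilon$. Earlier partial results are in [9]. Proofs without interlacing polynomials were recently given by Kathuria [7], who also treats finitely many systems of vectors at once, and by Akbas and Sra [8]. Ravichandran and Srivastava [6] paved $k$ contractions simultaneously with $O(k\varepsilon^{-2})$ blocks and showed that this order is optimal. We need infinitely many matrices, so we replace their number by a covering number. Our proof does not use [5]–[9], and for one matrix it gives another proof of the paving theorem.

Several tools are borrowed. Bilu and Linial [12] used the local lemma to control a spectral norm, with a logarithmic loss. Lemma 2.1 is a version of van Handel's interpolation approach to chaining [13], and a level-by-level treatment of squares occurs in [15]. We also use Maurey's empirical method [14], the idea of Kleitman and Winston [16] of locating a set from a small sample, ball growing [17], and the large values argument of Halász and Montgomery [21].

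Section 2 contains the theorems on families of matrices. Section 3 verifies their hypotheses for zonal kernels and proves (1).

We write $\mathcal N(S,\eta)$ for the least number of closed balls of radius $\eta$ in the supremum norm that cover $S$. Matrices are real, $\|B\|$ is the operator norm, and $B_X$ is the principal submatrix on $X$. For a vector $c$ we put $c_U=c1_U$.

## 2. THE SIMULTANEOUS PAVING ESTIMATES

Let $Y$ be a finite set and $\mathcal B$ a family of symmetric $Y\times Y$ matrices of norm at most 1. Let $\Gamma_t$ be the graph joining distinct $x,y\in Y$ when $|B(x,y)|\ge1/t$ for some $B\in\mathcal B$. We call $\mathcal B$ *$(\alpha,C_0)$-admissible* if the following conditions hold.

**(A)** For every $t\ge2$, all degrees of $\Gamma_t$ are at most $t^{C_0}$.

**(B)** If $s\ge2$, $|\operatorname{supp}v|\le s$ and $\|v\|_2^2\le s$, then $\ln\mathcal N(\{Bv:B\in\mathcal B\},1)\le C_0s^\alpha$.

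**Theorem 2.1.** *Let $0<\alpha<1$ and $0<\varepsilon<1$. There is $r=r(\varepsilon,\alpha,C_0)$ with the following property. If $\mathcal B$ is $(\alpha,C_0)$-admissible and its members have zero diagonal, then $Y$ has a partition into at most $r$ sets $X$ such that $\|B_X\|\le\varepsilon$ for all these $X$ and all $B\in\mathcal B$.*

**Theorem 2.2.** *Let $0<\alpha<1$. There are $C,\kappa>0$, depending only on $\alpha$ and $C_0$, with the following property. If an $(\alpha,C_0)$-admissible family consists of positive semidefinite matrices with diagonal entries at most $\rho$, then there is $z\in\{-1,1\}^Y$ such that*
$$\|P^{1/2}\operatorname{diag}(z)P^{1/2}\|\le C\rho^\kappa\quad\text{for every member }P.$$

A single symmetric contraction is $(\alpha,2)$-admissible, so these theorems contain the real forms of Anderson's and Weaver's conjectures.

Theorem 2.1 fails for every $\alpha>1$. Given $r$, let $|Y|=rn$ and take the off-diagonal parts of the matrices $n^{-1}1_S1_S^\top$ with $|S|=n$. Conditions (A) and (B) are trivial for $t<n$ and $s\le n$. For the other values they hold with $C_0=2$ when $n$ is large, because there are at most $2^{rn}$ matrices. Yet every partition into $r$ sets has a class containing some $S$, which gives a block of norm $1-1/n$. We do not decide the case $\alpha=1$.

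The proofs require five lemmas. In this section $C$ and $\kappa$ denote positive constants depending only on $\alpha$ and $C_0$. Put
$$\beta=\frac{1-\alpha}{10},\qquad A=\frac{30}\beta,\qquad \frac2p=1+\frac1{10A},\qquad \frac1p+\frac1{p'}=1 .$$
Thus $1.9<p<2<p'<4$. Let $\psi(u)=\min(1,u^4)$, applied coordinatewise, and let $[F]=\|\psi(F)\|_1^{1/4}$. The functional $[\,\cdot\,]$ satisfies the triangle inequality, and $[F]^4\le\|F\|_a^a$ for $1\le a\le4$. Hölder's inequality and a direct integration give
$$\|\psi(F)-\psi(G)\|_1\le4[F-G]([F]+[G])^3,\qquad \int_0^\infty t\,\psi(u/t)\,dt=u^2.\tag{2}$$

The first lemma reduces a quadratic form to estimates at one height, with no loss from the number of heights.

**Lemma 2.1.** *Let $P$ be positive semidefinite, $\|\xi\|_2=1$ and $f=P^{1/2}\xi$. There are vectors $h_t$, continuous in $t>0$, such that, with $c_t=|h_t|^{p'-1}\operatorname{sgn}h_t$ and $\omega=2-4/p'$,*
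$$f/t=Pc_t+h_t,\qquad \|c_t\|_p^p=\|h_t\|_{p'}^{p'},\qquad \omega\int_0^\infty t\|h_t\|_{p'}^{p'}\,dt\le1.\tag{3}$$
*Equality holds in the last relation when $P$ is the $1\times1$ identity.*

*Proof.* Let
$$J(t)=\min_\zeta\Big\{\tfrac12\|\zeta\|_2^2+\frac{t^{2-p'}}{p'}\|f-P^{1/2}\zeta\|_{p'}^{p'}\Big\}.$$
The minimizer $\zeta_t$ is unique and continuous in $t$. Put $h_t=(f-P^{1/2}\zeta_t)/t$. The vanishing of the gradient says that $\zeta_t=tP^{1/2}c_t$, which gives the first relation. The second follows from $(p'-1)p=p'$.

By the envelope theorem, $J'(t)=-\frac\omega2t\|h_t\|_{p'}^{p'}$. Taking $\zeta=\xi$ shows that $0\le J\le\frac12$, and the third relation follows. In the scalar case $J(0+)=\frac12$ and $J(\infty)=0$. ∎

We next build a small collection of subsets of $Y$ that describes the large values of all the vectors $Bc$. Let $m_0$ be an integer, sufficiently large in terms of $\alpha$ and $C_0$, and let $m\in\{m_0,2m_0,4m_0,\dots\}$. Put
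$$\Delta=m^{10},\qquad R=\lceil m^{0.6}\rceil .$$
When $m$ is fixed, adjacency and distance refer to $\Gamma_{m^{2A}}$, and $N_j(W)$ is the set of points within distance $j$ of $W$. By (A), a ball of radius at most $m^{0.9}$ has at most $e^{m/4}$ points.

**Test vectors.** Let $s\ge m^A$ be an integer, so that $s^\beta\ge m^{30}$. A *test vector* is a vector $v\in\Delta\mathbb Z^Y$ with $\|v\|_1\le2s$ and $\|v\|_2^2\le s^{1+\beta}$. Apply (B) to $2s^{2\beta}v$, with $4s^{1+5\beta}$ in place of $s$. This allows us to fix a set $\mathcal B_v\subset\mathcal B$ with at most $\exp(s^{1-\beta})$ members such that each $B\in\mathcal B$ has a representative $\hat B\in\mathcal B_v$ with
$$\|(B-\hat B)v\|_\infty\le s^{-2\beta},\qquad\text{and hence}\qquad[(B-\hat B)v]^4\le4sm^{-90}.\tag{4}$$

Suppose that $B\in\mathcal B$ and
$$|\operatorname{supp}u|\le s,\qquad\|u\|_1\le s,\qquad\|u\|_2^2\le s^{2/p},\qquad[Bu]^4\le ms.\tag{5}$$
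The *random rounding* $v$ of $u$ is obtained by rounding each coordinate independently, and without bias, to a neighbouring multiple of $\Delta$. Then $\mathbb E|v_x|=|u_x|$, $\operatorname{Var}v_x\le\Delta|u_x|$ and $\|v-u\|_2^2\le\Delta^2s$. The last bound, together with Chebyshev's inequality for $\|v\|_1$, gives
$$[Bv]^4\le9m^{20}s\ \text{ always},\qquad \mathbb P(v\text{ is not a test vector})\le\Delta/s.\tag{6}$$

We also record an elementary fact. Let $V$ be a sum of independent variables, each within $\gamma$ of its mean, and suppose that $\mathbb EV^2\ge\gamma^2$. Expanding the fourth moment gives $\mathbb EV^4\le32(\mathbb EV^2)^2$. By the Paley–Zygmund inequality,
$$\mathbb P(|V|\ge\gamma/2)\ge1/60.\tag{7}$$

**Derived sets.** Let $W\subset Y$ with $|W|\le e^ms$. Start with a set $W'\subset W$ of at most $sm^{-1.9}$ points, and allow two operations.

- A *move* chooses a test vector $v$ supported in $W\cup W'$, and a matrix $\hat B\in\mathcal B_v$ for which $T=\{|\hat Bv|\ge m^{-4}\}$ has at most $m^{40}s$ points. It adds $N_{2R}(T\cup\operatorname{supp}v)$ to $W'$.
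- An *enlargement* replaces $W'$ by $N_2(W')$.

We allow at most $2m^7$ moves and $m^{1/2}$ enlargements. Since $2R+2m^{1/2}\le m^{0.9}$, we always have $|W'|\le e^{m/3}s$.

Let $\mathcal D(W,m,s)$ consist of all sets $W'$ obtained in this way, together with all level sets $\{|\hat Bv|\ge t\}$, where $t\ge1/s$, $v$ is a test vector supported in $W$, and $\hat B\in\mathcal B_v$.

A set is *listed* if it ends a finite chain of the following kind. The first set is a ball $N_R(x)$ for some $m$, and costs $m/2$. Each further set belongs to $\mathcal D(W,m,s)$, where $W$ is its predecessor and $m,s$ are any permitted values, and costs $3sm^{-1/2}$. Let $\ell(W)$ be the least total cost of a chain ending at $W$.

**Lemma 2.2.** *For every $y\in Y$, the sum of $e^{-\ell(W)}$ over the listed sets containing $y$ is at most $4e^{-m_0/4}$.*

*Proof.* Put $k=2s/\Delta$. On a set of at most $2e^ms$ points, the number of integer vectors of $\ell_1$-norm at most $k$ is at most $(e(4e^ms+k)/k)^k\le e^{2mk}$. Hence a move can be made in at most $\exp(5sm^{-9})$ ways. There are at most $\exp(2sm^{-0.9})$ initial sets, and each $\hat Bv$ contributes at most $s^4$ level sets. It follows that
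$$|\mathcal D(W,m,s)|\le\exp(sm^{-1/2}).$$
If $|\hat Bv(y)|\ge1/s$, then $y$ is within distance 1 of $\operatorname{supp}v$ in $\Gamma_{s^3}$. This graph contains $\Gamma_{m^{2A}}$. So every member of $\mathcal D(W,m,s)$ lies within distance $m^9$ of $W$ in $\Gamma_{s^3}$. By (A), balls of that radius in $\Gamma_{s^3}$ have at most $\exp(sm^{-1/2})$ points.

Let $Z_j$ be the maximum over $y$ of the sum of $e^{-\text{cost}}$ over the chains with $j$ steps whose last set contains $y$. Then
$$Z_0\le\sum_me^{m/4-m/2}\le2e^{-m_0/4},\qquad Z_{j+1}\le Z_j\sum_m\sum_{s\ge m^A}\exp(-sm^{-1/2})\le Z_j/2 .$$
Summing over $j$ proves the lemma. ∎

Say that $x$ is *visible from $u$* if one of the following holds:

(i) $\sum_{y\in N_{2R}(x)}|u_y|\ge\Delta$.

(ii) There are $y$ and $\Omega$ with $y\in\Omega\subset N_{2R}(x)$, such that no point of $\operatorname{supp}u\setminus\Omega$ is adjacent to $y$, and $|Bu_{Y\setminus\Omega}(y)|\ge m^{-3}$.

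**Lemma 2.3.** *Let $u$ satisfy (5) and be supported in $W\cup W'$. Let $Z$ be a set of points visible from $u$. Then the set added by some move contains at least $|Z|/100$ points of $Z$.*

*Proof.* Let $v$ be the random rounding of $u$, and let $x\in Z$. In case (i), $v$ has a nonzero coordinate in $N_{2R}(x)$ with probability at least $1-1/e$.

In case (ii), each term of $Bv_{Y\setminus\Omega}(y)$ is within $\Delta m^{-2A}\le m^{-3}$ of its mean. By (7), this sum has modulus at least $m^{-3}/2$ with probability at least $1/60$. On that event, either $\operatorname{supp}v$ meets $\Omega$ or $|Bv(y)|\ge m^{-3}/2$.

By (6), there is therefore a test vector $v$ for which $N_{2R}(\operatorname{supp}v\cup\{|Bv|\ge m^{-3}/2\})$ contains at least $|Z|/100$ points of $Z$. Take $\hat B$ as in (4). Then $T$ contains $\{|Bv|\ge m^{-3}/2\}$, and $|T|\le16m^{16}[Bv]^4\le m^{40}s$. ∎

For fixed $B\in\mathcal B$, define the size of a vector by
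$$s(c)=|\operatorname{supp}c|+\|c\|_p^p+[Bc]^4 .$$
The next lemma is the main step. It splits $c$ into a part that can be located cheaply and small clusters that hardly interact.

**Lemma 2.4.** *Let $c\ne0$ and $s=\lceil s(c)\rceil$. If $s\ge m^A$, assume that $c$ is supported in a set $W$ with $|W|\le e^ms$. Then there are restrictions $c_0,c_1,\dots$ of $c$ to disjoint sets such that*
$$\Big\|\psi(Bc)-\sum_{i\ge0}\psi(Bc_i)\Big\|_1\le Csm^{-0.1},\qquad\sum_{i\ge0}s(c_i)\le(1+Cm^{-0.1})s(c).\tag{8}$$
*Each $c_i$ with $i\ge1$ is supported in a ball of radius $R$. If $s<m^A$, then $c_0=0$. Otherwise $c_0$ is supported in a set $W'\in\mathcal D(W,m,s)$ with $|W'|\le e^{m/3}s$.*

*Proof.* Write $S=\operatorname{supp}c$. Note that $\|c\|_1\le s$ and $\|c\|_2^2\le s^{2/p}$.

*Step 1: the located part.* If $s<m^A$, put $c_0=0$ and $S_1=S_2=S$.

If $s\ge m^A$, start from $W'=\{|c|>m\}$, which has at most $sm^{-1.9}$ points. Repeat the following operations for as long as one of them is possible:

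- make one move, or two successive moves, bringing at least $sm^{-7}$ new points of $S$ into $W'$;
- make an enlargement that increases $\|c_{W'}\|_2^2$ by at least $sm^{-0.4}$.

The coordinates of modulus at most $m$ have squared norm at most $m^{2-p}s\le m^{0.1}s$. So the process stops within the permitted numbers of operations. Put $c_0=c_{W'}$ and $S_1=S\setminus W'$. For both ranges of $s$ we now have
$$\|c_{S_1}\|_2^2\le m^{0.1}s,\qquad[Bc_0]^4\le16m^{0.1}s.\tag{9}$$

When $s\ge m^A$, obtain $S_2$ from $S_1$ by deleting three sets.

1. The points of $N_2(W')$. They carry squared norm less than $sm^{-0.4}$.
2. The points $x$ with $|S_1\cap N_R(x)|\ge\Delta$. They are visible from $1_{S_1}$.
3. The remaining points $x$ such that $|Bc_0(y)|>1/m$ for some $y\in N_1(x)$. They are visible from $c_0$, with $\Omega=\{y\}$.

By Lemma 2.3 and the stopping rule, each of the last two sets has fewer than $100sm^{-7}$ points. On them $|c|\le m$.

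*Step 2: the clusters.* Give $x\in S_2$ the weight $1+c_x^2$. Every ball of radius $R$ centred in $S_2$ has weight at most $m^{2A}$. Take $x\in S_2$. Since $(1+m^{-1/2})^{R/2-1}>m^{2A}$, there is $j\le R-2$ for which the weight of $N_{j+2}(x)$ is at most $1+m^{-1/2}$ times that of $N_j(x)$.

Make $S_2\cap N_j(x)$ a cluster, discard the rest of $S_2\cap N_{j+2}(x)$, and repeat with the points that remain. This gives clusters $U_1,U_2,\dots$ at mutual distance at least 3. Put
$$c_i=c_{U_i},\qquad U=\bigcup_iU_i,\qquad\Omega_i=N_1(U_i).$$
The sets $\Omega_i$ are disjoint, and each lies in a ball of radius $R$. Moreover,
$$\|c_{S_1\setminus U}\|_2^2\le Csm^{-0.4},\qquad\|c_i\|_1\le m^A\ \ (i\ge1),\qquad|Bc_0|\le1/m\ \text{ on }\bigcup_i\Omega_i.\tag{10}$$

*Step 3: the interaction between clusters.* Let $Q$ be $B$ with its diagonal blocks $\Omega_i\times\Omega_i$ replaced by zero. Then $\|Q\|\le2$. We claim that
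$$|\{|Qc_U|\ge1/m\}|\le s/m.\tag{11}$$
If $s<m^A$, this is clear, because $|Qc_U|\le m^{-2A}s$.

Let $s\ge m^A$, and suppose that (11) fails. Each point $y$ of the set in (11) is visible from $c_U$: take $\Omega=\Omega_i$ if $y\in\Omega_i$, and $\Omega=\{y\}$ if $y$ lies in no $\Omega_i$. By Lemma 2.3, after one move $W'$ contains a subset $T'$ of that set with $s/(100m)\le|T'|\le s$. Put
$$u=1_{T'}\operatorname{sgn}(Qc_U),\qquad U'=\{x\in U:|Qu(x)|\ge m^{-3}\}.$$
Then
$$\frac s{100m^2}\le\langle Qu,c_U\rangle\le sm^{-3}+2s^{1/2}m|U'|^{1/2},$$
so $|U'|\ge sm^{-6}/C$. Each point of $U'\cap U_i$ is visible from $u$, with $\Omega=\Omega_i$. After a second move, $W'$ has therefore gained at least $|U'|/100\ge sm^{-7}$ points of $S$. This contradicts the stopping rule and proves (11).

*Step 4: the estimate.* Put $F=\sum_{i\ge1}1_{\Omega_i}Bc_i$. Then $\|F\|_2^2\le m^{0.1}s$ and
$$Bc=Bc_0+F+Qc_U+Bc_{S_1\setminus U}.$$
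By (9) and (11), $[Qc_U]^4\le s/m+4m^{-1.9}s$. Hence (2) and (10) give
$$\|\psi(Bc)-\psi(Bc_0+F)\|_1\le Csm^{-0.1}.$$
With $\phi(a)=\min(1,|a|)$, we have
$$|\psi(a+b)-\psi(a)-\psi(b)|\le C\big(\phi(a)\phi(b)^3+\phi(a)^3\phi(b)\big).$$
So by (9) and (10),
$$\|\psi(Bc_0+F)-\psi(Bc_0)-\psi(F)\|_1\le\frac Cm\big(\|F\|_2^2+[Bc_0]^2\|F\|_2\big)\le Csm^{-0.9}.$$
Finally $|Bc_i|\le m^{-A}$ outside $\Omega_i$, so
$$\Big\|\psi(F)-\sum_{i\ge1}\psi(Bc_i)\Big\|_1\le m^{-2A}\|c_U\|_2^2\le s/m.$$
This proves the first inequality in (8). The second follows from it, since the $c_i$ have disjoint supports. ∎

**Lemma 2.5.** *Consider the inequality*
$$\sum_yz_y\psi(Bc(y))\le Cm_0^{-\kappa}\big(\|c\|_p^p+[Bc]^4\big)\qquad(B\in\mathcal B,\ c\in\mathbb R^Y).\tag{12}$$

(a) *If all rows of all $B\in\mathcal B$ have Euclidean norm at most $m_0^{-3A}$, there is a sign vector $z$ such that (12) holds for $z$ and for $-z$.*

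(b) *If all entries of all $B\in\mathcal B$ have modulus at most $m_0^{-3A}$, there is a partition of $Y$ into at most $4m_0^{21}$ sets $X$ such that (12) holds for each $z=1_X$.*

*Proof.* Put $(\delta,\Lambda,r)=(m_0^{-0.2},m_0^{0.2},2)$ in case (a), and $(\delta,\Lambda,r)=(m_0^{-21},1,4m_0^{21})$ in case (b). Colour the points independently and uniformly with $r$ colours, regarded as signs in case (a). We want all the relevant vectors $z$ to satisfy
$$\sum_{y\in W}z_y\le\delta|W|+\Lambda\ell(W)\qquad\text{for every listed }W.\tag{13}$$
For one $W$, this fails with probability at most $r\exp(-\delta^2|W|/2-\ell(W))$. In case (a) this is Hoeffding's inequality. In case (b) it follows from $\mathbb Ee^{|X\cap W|}\le e^{2|W|/r}$.

By the Lovász local lemma [18, Lemma 5.1.1], all failures can be avoided if there are $x_W\in(0,1)$ such that each failure probability is at most $x_W\prod_{W'\cap W\ne\emptyset}(1-x_{W'})$. Take $x_W=re^{-\ell(W)}\le1/2$. By Lemma 2.2, the product is at least
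$$\exp(-8re^{-m_0/4}|W|)\ge\exp(-\delta^2|W|/2).$$
Thus (13) can be arranged.

Fix such a $z$ and a matrix $B$, and let $\Phi(c)$ be the left side of (12). We prove by induction on $m$ that
$$\Phi(c)\le\gamma_ms(c)+m_0^{0.3}(\ell(W)-m)_+\tag{14}$$
whenever $c\ne0$ is supported in a listed set $W$ with $|W|\le e^ms(c)$, where $\sup_m\gamma_m\le Cm_0^{-0.1}$. Write $s=\lceil s(c)\rceil$.

*The case $m=m_0$.* If $s<m^A$, then $[Bc]^4\le(m^{-3A}s)^2s^2\le1/m$, and (14) holds.

Let $s\ge m^A$, and let $v$ be the random rounding of $c$. Suppose that $v$ is a test vector, and take $\hat B$ as in (4). The function $\psi(\hat Bv)1_{\{|\hat Bv|\ge1/s\}}$ is an average of indicators of members of $\mathcal D(W,m,s)$. The rest of $\psi(\hat Bv)$ has sum at most 1. Hence (2), (4), (6) and (13) give
$$\Phi(v)\le\delta[Bv]^4+\Lambda\big(\ell(W)+3sm^{-1/2}\big)+s/m.\tag{15}$$

In case (a), $\mathbb E\|B(v-c)\|_2^2\le\Delta m^{-6A}s$. So some test vector $v$ has $[B(v-c)]^4\le s/m$. For this $v$ we have $[Bv]^4\le16s$ and $\Phi(c)\le\Phi(v)+Csm^{-1/4}$.

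In case (b), let $V=Bv(y)$. If $\mathbb EV^2\ge1$, then $\mathbb E\psi(V)\ge1/C$ by (7). If $\mathbb EV^2\le1$, then
$$|\mathbb EV|\le\mathbb E\phi(V)+\mathbb P(|V|>1)^{1/2}\le2(\mathbb E\psi(V))^{1/4}.$$
In both situations $\psi(Bc(y))\le C\,\mathbb E\psi(V)$. Since $z\ge0$, we get $\Phi(c)\le C\,\mathbb E\Phi(v)$. By (6), $\delta[Bv]^4\le9s/m$, and roundings that are not test vectors contribute at most $9m^{30}\le s/m$ to this expectation.

Since $\ell(W)\le(\ell(W)-m)_++s/m$, inequality (15) now gives (14) in both cases, with $\gamma_{m_0}=Cm_0^{-0.1}$.

*From $m/2$ to $m$.* Apply Lemma 2.4. Each $c_i$ with $i\ge1$ lies in a listed ball of cost at most $m/2$ and cardinality at most $e^{m/4}$. So $\Phi(c_i)\le\gamma_{m/2}s(c_i)$.

If $s(c_0)\le s/m$, we use $\Phi(c_0)\le s/m$. Otherwise $s\ge m^A$ and $|W'|\le e^{m/2}s(c_0)$, so the induction hypothesis applies to $c_0$. Here
$$\ell(W')\le(\ell(W)-m)_++4sm^{-1/2}.$$
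By (8), inequality (14) holds with $\gamma_m=(1+Cm^{-0.1})\gamma_{m/2}+Cm^{-0.1}$. Since $m$ doubles at each step, $\sup_m\gamma_m\le Cm_0^{-0.1}$.

*Conclusion.* For an arbitrary $c$, take $m>m_0$ with $s<m^A$. The last argument then needs no set $W$, and it gives $\Phi(c)\le Cm_0^{-0.1}s(c)$.

It remains to remove the support from $s(c)$. Put $\sigma=\|c\|_p^p+[Bc]^4$, $a=m_0^{-1/40}$ and $c'=c1_{\{|c|>a\}}$. Then $[B(c-c')]^4\le a^{2-p}\sigma$ and $s(c')\le Ca^{-2}\sigma$. By (2),
$$\Phi(c)\le C\big(m_0^{-0.1}a^{-2}+a^{(2-p)/4}\big)\sigma,$$
which is (12). ∎

*Proof of Theorem 2.1.* Define $H(u)=|h|^{p'}$, where $h$ solves $h+|h|^{p'-1}\operatorname{sgn}h=u$. The function $H$ is even, continuous, and positive away from 0. The scalar case of Lemma 2.1 gives $\omega\int_0^\infty tH(1/t)\,dt=1$.

Put $\delta=\varepsilon/10$, and choose $L$ so that $\omega\int_{1/L}^LtH(1/t)\,dt\ge1-\delta$. By uniform continuity, there is $C_\varepsilon$ such that
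$$(1-\delta)H(u)\le H(u-w)+C_\varepsilon\psi(w)\qquad(1/L\le|u|\le L,\ w\in\mathbb R).\tag{16}$$

By (A), we can split $Y$ into at most $m_0^{3AC_0}+1$ independent sets of $\Gamma_{m_0^{3A}}$. Admissibility passes to principal submatrices, so we may treat each of these sets separately. We may thus assume the hypothesis of Lemma 2.5(b). Let $X$ be a class of the partition given by that lemma.

Take $B\in\mathcal B$ and a unit vector $\xi$, and apply Lemma 2.1 to $P=I+B$. Then $c_t+h_t=f/t-Bc_t$, so
$$|h_t(y)|^{p'}=H\big(f(y)/t-Bc_t(y)\big).$$
Use (16) with $u=f(y)/t$ and $w=Bc_t(y)$. Integrate against $\omega t\,dt$ and sum over $y\in X$. By (3),
$$(1-\delta)^2\sum_{y\in X}f(y)^2\le1+\omega C_\varepsilon\int_0^\infty t\sum_{y\in X}\psi(Bc_t(y))\,dt .$$
We have $[Bc_t]\le[f/t]+[c_t]+[h_t]$ and $\|f\|_2^2\le2$. So (2), (3) and (12) bound the last integral by $Cm_0^{-\kappa}$.

For $m_0$ large in terms of $\varepsilon,\alpha,C_0$, we obtain $\sum_{y\in X}f(y)^2\le1+\varepsilon$. Taking the supremum over $\xi$ gives $\|I+B_X\|\le1+\varepsilon$. Since $\psi$ is even, the same argument applies to $-B$. Hence $\|B_X\|\le\varepsilon$. ∎

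*Proof of Theorem 2.2.* We may assume that $\rho$ is small and positive. Since $P^2\preceq P$, all rows have norm at most $\rho^{1/2}$. Take $z$ from Lemma 2.5(a), with $m_0=\lfloor\rho^{-1/(6A)}\rfloor$.

Let $f=P^{1/2}\xi$ with $\|\xi\|_2=1$, and let $L\ge1$. By (2) and (3),
$$\sum_yz_yf(y)^2=L^2\int_0^\infty t\sum_yz_y\,\psi\big(Pc_t(y)/L+h_t(y)/L\big)\,dt .$$
With respect to the measure $L^2t\,dt$, the integrals of $[f/(Lt)]^4$, $[h_t/L]^4$ and $\|c_t/L\|_p^p$ are at most $1$, $CL^{2-p'}$ and $CL^2$, respectively. By (2), Hölder's inequality and (12),
$$\Big|\sum_yz_yf(y)^2\Big|\le CL^{(2-p')/4}+Cm_0^{-\kappa}L^2 .$$
The choice $L=m_0^{\kappa/4}$ gives the theorem, with a smaller $\kappa$. ∎

## 3. THE ESTIMATES FOR ZONAL KERNELS

In this section $q\ge2$ is arbitrary and $C$ denotes an absolute constant. Finite families of points may contain repetitions.

**Theorem 3.1.** *For each $\varepsilon>0$ there is $r$, depending only on $\varepsilon$, such that every finite family $Y$ of points of $S^q$ has a partition into at most $r$ classes $X$ with*
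$$\|K_X-(\operatorname{tr}K)I\|\le\varepsilon\|K_Y\|\qquad\text{for every zonal kernel }K.$$

For a Borel probability measure $\nu$ on $S^q$, let $L_K$ be the integral operator with kernel $K$ on $L^2(\nu)$.

**Theorem 3.2.** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, with the following property. For every $\nu$ and $N$, there is a family $X$ of $N$ points in the support of $\nu$ such that*
$$\|K_X-(\operatorname{tr}K)I\|\le\varepsilon\operatorname{tr}K+C_\varepsilon N\|L_K\|\qquad\text{for every zonal kernel }K.\tag{17}$$

**Theorem 3.3.** *There is an absolute integer $C$ such that, for all $q\ge2$ and $N\ge1$, some set $X_N=\{x_1,\dots,x_N\}\subset S^q$ has both of the following properties.*

(i) *Every zonal kernel satisfies $\lambda_{\min}(K_{X_N})\ge\frac12\tau_K(CN)$.*

(ii) *If $V$ is any finite sum of spaces $H_l$ with $\dim V\ge CN$, then every $y\in\mathbb R^N$ has an interpolant $f\in V$, $f(x_i)=y_i$, with $\|f\|_{L^2(\mu)}^2\le2\|y\|_2^2/\dim V$.*

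*Conversely, $\lambda_{\min}(K_X)\le2\tau_K(\lfloor N/2\rfloor)$ for every zonal kernel and every set $X$ of $N$ points.*

In (ii), the space $V$ may be a single $H_l$ of arbitrarily high degree. Interpolation of all data is impossible when $\dim V<N$.

Theorem 3.1 is false on the circle. Take the $n$th roots of unity, where $n$ is a large prime. By van der Waerden's theorem, some class of any partition into $r$ classes contains a progression of length 7. The autocorrelation of this progression, divided by 7, extends to a zonal kernel with $\operatorname{tr}K=1$ and $\|K_Y\|=7$. On that class, $\|K_X-I\|\ge11/3>\|K_Y\|/2$.

We need three lemmas. Put $\sigma_l^2=l(l+q-1)/q$.

**Lemma 3.1.** *For $0\le\theta\le\pi$,*
$$\begin{gathered}P_l(\cos\theta)\ge1-\sigma_l^2\theta^2/2,\qquad|P_l(\cos\theta)|\le C(\sigma_l\sin\theta)^{-1/2},\\ |P_l(\cos\theta)-P_k(\cos\theta)|\le\theta\,|\sigma_l^2-\sigma_k^2|^{1/2}.\end{gathered}\tag{18}$$
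*Given $n$ angles and $0<\delta<1$, the degrees can be split into at most $Cn\delta^{-6}$ classes so that, within each class, $P_l(\cos\theta)$ varies by at most $\delta$ at each of these angles.*

*Proof.* Laplace's integral [19, §4.10] reads $P_l(\cos\theta)=\mathbb E(\cos\theta+iU\sin\theta)^l$, where $U$ is a coordinate of a uniform point of $S^{q-1}$. Thus $P_l(\cos\theta)=\mathbb E\cos(\theta S_l)$, where $S_l$ is a sum of $l$ signs that, given $U$, are independent with mean $U$.

Since $\mathbb EU^2=1/q$, we have $\mathbb ES_l^2=\sigma_l^2$ and $\mathbb E(S_l-S_k)^2=\sigma_{|l-k|}^2\le|\sigma_l^2-\sigma_k^2|$. This gives the first and third inequalities.

For $q=2$, the second is Bernstein's inequality [19, Theorem 7.3.3]. For $q\ge3$, put $a=(q-1)/2\ge1$. The probabilities $w_j=\mathbb P(S_l=l-2j)$ are proportional to $\binom{j+a-1}j\binom{l-j+a-1}{l-j}$, so they form a log-concave sequence. Let $w$ be their maximum. Summation by parts gives $|P_l(\cos\theta)|\le w/\sin\theta$. A log-concave probability sequence decays exponentially on the scale $1/w$ away from its mode, so $\sigma_l\le C/w$. As $|P_l|\le1$, the second inequality follows.

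For the last assertion, separate the even and odd degrees, so that we may assume $\theta\le\pi/2$. For one angle, group the degrees with $\sigma_l\theta\ge C\delta^{-2}$ together. Group the others according to intervals of length $\delta^2$ for $\sigma_l^2\theta^2$. This cuts the degrees into at most $C\delta^{-6}$ intervals. Now take the common refinement over the $n$ angles. ∎

**Lemma 3.2.** *There are absolute constants $\alpha<1$ and $C_0$ such that, for every finite family $Y$ in $S^q$, the family*
$$\mathcal P=\{K_Y:K\text{ zonal},\ \|K_Y\|\le1\}$$
*is $(\alpha,C_0)$-admissible. So is the family of its off-diagonal parts.*

*Proof.* Put $G_l=(P_l(x\cdot y))_{x,y\in Y}$. These matrices are positive semidefinite. The members of $\mathcal P$ have the form $P=\sum b_lG_l$, with $b_l\ge0$ and $\sum b_l\le1$.

*Claim.* For each $t\ge2$ there are a set $E_t$ of pairs, with at most $t^{C_1}$ pairs in each row, and a division of the degrees into good and bad ones, such that:

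- for good $l$, we have $|G_l|\le1/t$ outside $E_t$;
- for every $P=\sum b_lG_l$ in $\mathcal P$, the bad degrees have total weight $\sum_{l\text{ bad}}b_l\le1/t$.

Here $C_1$ is absolute. To prove the claim we may assume that $|Y|>4t$. Let $\varrho$ be the least radius of a closed cap that is centred at a point of $Y$ and contains more than $4t$ points of $Y$. Put into $E_t$ the diagonal and all pairs whose angle lies outside $[\varrho/2,\pi-\varrho/2]$. There are at most $8t+1$ of these in each row.

Call $l$ bad if $\sigma_l\varrho\le1/2$. For such $l$, all entries of $G_l$ on the cap just mentioned are at least $1/2$. Testing $P$ on the indicator of the cap shows that these degrees have weight at most $1/(2t)$.

Call $l$ good if $\sigma_l\varrho\ge Ct^2$. The required bound on $G_l$ then follows from (18).

The remaining degrees split into $M\le Ct^{10}$ classes, within each of which the functions $P_l$ differ uniformly by at most $1/(2t)$. Indeed, group them by parity and by intervals of length $t^{-6}/C$ for $\sigma_l^2\varrho^2$. For $\theta\le\pi/2$, use the second inequality of (18) when $\theta\ge Ct^2\varrho$, and the third otherwise.

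Call such a class good if it has weight at least $1/(2tM)$ in some expansion of a member of $\mathcal P$, and bad otherwise. The bad classes always have total weight at most $1/(2t)$. For a good class, some convex combination of its matrices has norm at most $2tM$. Each row of that combination has at most $(4t^2M)^2$ entries of modulus at least $1/(2t)$. Adding these pairs to $E_t$, for every good class, proves the claim.

Outside $E_t$, all members of $\mathcal P$ have entries of modulus at most $2/t$. This gives (A).

For (B) we may assume that $s$ is large. Let $v$ be as in (B), so that $\|v\|_1\le s$. By (A), there is a set $Z$ of at most $s^C$ points outside which $|Pv|\le1/2$ for all $P\in\mathcal P$. Apply the claim with $t=s^{1/(2C_1+2)}$. Put $k=\lceil s^{1/2}\rceil$ and
$$\|u\|_*^2=\max_{T\subset Z,\ |T|\le k}\ \frac1k\sum_{y\in T}u_y^2 .$$
We have $\sum_{y\in T}|G_lv(y)|^2\le\|(G_l)_T\|\langle v,G_lv\rangle$. By row sums, $\|(G_l)_T\|$ is at most $t^{C_1}+k/t\le2k/t$ for good $l$, and at most $k$ for bad $l$.

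Given $P$, define a random vector $\xi$ as follows. For good $l$, it equals $2G_lv$ with probability $b_l/2$. For bad $l$, it equals $2G_lv/t$ with probability $tb_l/2$. Otherwise it is zero. Then
$$\mathbb E\xi=Pv,\qquad\mathbb E\|\xi\|_*^2\le4\langle v,Pv\rangle/t\le4s/t .$$
For fixed vectors $u_i$ and independent signs $\epsilon_i$, Hoeffding's inequality gives
$$\mathbb E\max_{y\in Z}\frac{|\sum_i\epsilon_iu_i(y)|^2}{\sum_iu_i(y)^2}\le C\ln s,$$
where $0/0$ is read as $0$. Hence $\mathbb E\|\sum\epsilon_iu_i\|_*^2\le C\ln s\sum\|u_i\|_*^2$.

By symmetrization, some average of $j=\lceil Cs\ln s/t\rceil$ values of $\xi$ is within $1/4$ of $Pv$ in $\|\cdot\|_*$. It is therefore within $1/4$ of $Pv$ at all but $k$ points of $Z$.

By Lemma 3.1, the possible values of $\xi$ on $Z$ have a $1/4$-net of size $s^C$ in the supremum norm. So $Pv$ is determined to within 1 by $j$ elements of this net, the exceptional points, and the integers nearest to its values at those points. The number of such descriptions is at most $\exp(C(j+k)\ln s)$. This proves (B) with an absolute $\alpha<1$.

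Finally, removing the diagonal changes $Pv$ by $bv$ with $0\le b\le1$. Applying (B) to $2v$ and discretizing $b$ proves the last assertion. ∎

**Lemma 3.3.** *There is an absolute constant $C_2$ such that, for every $\nu$ and $n$, some family $Y$ of $n$ points in the support of $\nu$ satisfies*
$$\|K_Y\|\le4n\|L_K\|+C_2\operatorname{tr}K\qquad\text{for every zonal kernel }K.$$

*Proof.* First let $Y$ consist of $n_0=2^jn$ independent points $y_i$ with law $\nu$. Let $\pi$ be their empirical measure minus $\nu$. Choose unit feature vectors $\varphi_l(x)$ with $\langle\varphi_l(x),\varphi_l(y)\rangle=P_l(x\cdot y)$.

Suppose that $\operatorname{tr}K=1$. The numbers $\|K_Y\|/n_0$ and $\|L_K\|$ are the norms of the empirical and the true covariance operator of a feature map of $K$. The squared Hilbert–Schmidt distance between these operators is $\iint K^2\,d\pi\,d\pi$. By Schoenberg's characterization of positive definite functions on spheres [20], $K^2$ is again a zonal kernel, and its trace is 1. So this distance is at most $\sup_l\|\int\varphi_l\,d\pi\|$.

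By symmetrization, the expectation of this supremum is at most
$$2\,\mathbb E\sup_l\Big\|\frac1{n_0}\sum_i\epsilon_i\varphi_l(y_i)\Big\|\le C\sqrt{\ln n_0/n_0}.$$
Indeed, for fixed points, Lemma 3.1 reduces the supremum to $n_0^C$ degrees, with error $n_0^{-1/2}$. Each remaining norm has mean at most $n_0^{-1/2}$ and changes by at most $2/n_0$ when one sign changes. The bounded differences inequality then gives the estimate.

Put $D=an$, where $a>0$ is a small absolute constant, and let $\Theta_K=\|L_K\|+\operatorname{tr}K/D$. For large $j$ we have found $n_0$ points with $\|K_Y\|\le n_0\Theta_K$ for all $K$.

Suppose now that $n'\ge2n$ points satisfy $\|K_Y\|\le bn'\Theta_K$ for all $K$, where $b\le4$ and $n'$ is even. For $K\ne0$, the matrices $P=K_Y/(4n'\Theta_K)$ belong to $\mathcal P$ and have diagonal entries at most $D/n'$. By Lemma 3.2 and Theorem 2.2, there is a sign vector whose two classes $X$ both satisfy
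$$\|P_X\|=\|P^{1/2}\operatorname{diag}(1_X)P^{1/2}\|\le\tfrac12\big(\|P\|+C(D/n')^\kappa\big).$$
Keep $n'/2$ points of the larger class. This replaces $b$ by $b+4C(D/n')^\kappa$. Along $n'=n_0,n_0/2,\dots,2n$, the increments sum to at most $Ca^\kappa$, which is at most 3 for small $a$. We end with $n$ points and $b\le4$. ∎

*Proof of Theorem 3.1.* Normalize each nonzero kernel so that $\|K_Y\|=1$. By Lemma 3.2, Theorem 2.1 applies to the off-diagonal parts. ∎

*Proof of Theorem 3.2.* Let $r$ be given by Theorem 3.1 for $\varepsilon/C_2$. Take $Y$ from Lemma 3.3 with $n=rN$, and partition it. Any $N$ points of the largest class satisfy (17). ∎

*Proof of Theorem 3.3.* Take $X_N$ from Theorem 3.2, with $\nu=\mu$ and $\varepsilon=1/4$. Let $C=\lceil4C_{1/4}\rceil$. By (17),
$$\lambda_{\min}(K_{X_N})\ge\tfrac12\operatorname{tr}K\qquad\text{whenever}\quad\operatorname{tr}K\ge CN\sup_l\lambda_l.\tag{19}$$
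Applying (19) to the reproducing kernel of $V$ gives (ii), since the interpolant of least norm has squared norm $y^\top K_{X_N}^{-1}y$. In particular, the points are distinct.

For an arbitrary $K$, put $\lambda=\lambda_{CN}^*$, and let $K'$ be the zonal kernel with eigenvalues $\min(\lambda_l,\lambda)$. Then $K-K'$ is positive semidefinite and $\operatorname{tr}K'=CN\lambda+\tau_K(CN)$. Applying (19) to $K'$ proves (i).

For the converse, let $n=\lfloor N/2\rfloor$. Write $K=K^{(1)}+K^{(2)}$, where $K^{(1)}$ consists of the $n$ leading terms of a Mercer expansion. Rotating $X$ does not change $K_X$, and the mean of the trace of $K^{(2)}_X$ over all rotations is $N\tau_K(n)$. So we may assume that this trace is at most $N\tau_K(n)$. The null space of $K^{(1)}_X$ has dimension at least $N-n$. Taking the trace of $K_X$ on it gives $(N-n)\lambda_{\min}(K_X)\le N\tau_K(n)$. ∎

Zhou's argument [2] now applies to all zonal kernels with the same knots.

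**Corollary 3.1.** *Let $K$ be a zonal kernel, let $B_R$ be the ball of radius $R$ in its reproducing kernel Hilbert space, and put $\eta_N=R\,(\tau_K(CN)/(2N))^{1/2}$. Then every pattern of values $\pm\eta_N$ on $X_N$ is attained by a function in $B_R$. Consequently $\ln\mathcal N(B_R,\eta)\ge N\ln2$ for $0<\eta<\eta_N$.*

*Proof.* We may assume that $\eta_N>0$. By Theorem 3.3(i), each pattern has an interpolant of squared norm at most $2N\eta_N^2/\tau_K(CN)=R^2$. These $2^N$ functions are at mutual distance at least $2\eta_N$. ∎

**Corollary 3.2.** *Theorem 3.1 holds, with the same $r$, for finite families in $\mathbb R^q$, $q\ge2$, and all continuous radial positive semidefinite kernels on $\mathbb R^q$, with $K(x,x)$ in place of $\operatorname{tr}K$.*

*Proof.* By [20], such a kernel is $\int_0^\infty j_q(u|x-y|)\,d\pi(u)$, where $\pi$ is a finite positive measure and $j_q(z)=\Gamma(q/2)(2/z)^{q/2-1}J_{q/2-1}(z)$. Send $hY$ into $S^q$ by the exponential map, and consider the zonal kernel $\int P_{\lfloor u/h\rfloor}(x\cdot y)\,d\pi(u)$.

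The Mehler–Heine formula [19, Theorem 8.1.1] says that $P_l(\cos(z/l))\to j_q(z)$ locally uniformly. Hence the matrix of this zonal kernel tends to the given matrix as $h\to0$. The partition from Theorem 3.1 depends only on $h$, and one partition occurs along a sequence $h\to0$. That partition works for every $\pi$. ∎

## REFERENCES

1. B. H. Sheng, J. L. Wang and Z. X. Chen, The covering number for some Mercer kernel Hilbert spaces on the unit sphere, *Taiwanese J. Math.*, **15** (2011).
2. D. X. Zhou, Capacity of reproducing kernel spaces in learning theory, *IEEE Trans. Inform. Theory*, **49** (2003), 1743–1752.
3. F. J. Narcowich, N. Sivakumar and J. D. Ward, Stability results for scattered-data interpolation on Euclidean spheres, *Adv. Comput. Math.*, **8** (1998), 137–163.
4. D. A. Spielman and N. Srivastava, An elementary proof of the restricted invertibility theorem, *Israel J. Math.*, **190** (2012), 83–91.
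5. A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem, *Ann. of Math.*, **182** (2015), 327–350.
6. M. Ravichandran and N. Srivastava, Asymptotically optimal multi-paving, *Int. Math. Res. Not.* (2021).
7. T. Kathuria, A walk from free probability to matrix discrepancy, II and III, arXiv:2609.18913 and arXiv:2609.21279.
8. E. Akbas and S. Sra, Boolean small-ball inequalities for discrepancy theory, arXiv:2609.20785.
9. J. Bourgain and L. Tzafriri, On a problem of Kadison and Singer, *J. Reine Angew. Math.*, **420** (1991), 1–43.
10. D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich, Sampling recovery in $L_2$ and other norms, arXiv:2305.07539.
11. F. Dai and V. Temlyakov, Random points are good for universal discretization, arXiv:2301.12536.
12. Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, *Combinatorica*, **26** (2006), 495–519.
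13. R. van Handel, Chaining, interpolation, and convexity, *J. Eur. Math. Soc.*, **20** (2018), 2413–2435.
14. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle* 1980–1981, Exp. 5.
15. I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, *Proc. SODA* (2016), 288–297.
16. D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, *Discrete Math.*, **41** (1982), 167–172.
17. B. Awerbuch, Complexity of network synchronization, *J. ACM*, **32** (1985), 804–823.
18. N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed., Wiley, 2016.
19. G. Szegő, *Orthogonal Polynomials*, 4th ed., Amer. Math. Soc., 1975.
20. I. J. Schoenberg, Metric spaces and completely monotone functions, *Ann. of Math.*, **39** (1938), 811–841; Positive definite functions on spheres, *Duke Math. J.*, **9** (1942), 96–108.
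21. H. L. Montgomery, *Topics in Multiplicative Number Theory*, Lecture Notes in Math. 227, Springer, 1971.
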